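\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Unc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\invc}{c^{\mathrm{inv}}}
\newcommand{\varc}{c^{\mathrm{var}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Limits of Capacity Subsidies in Robust Markets]{The Limits of Capacity Subsidies in Robust Markets under Uncertain Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies capacity subsidies in a two-stage market whose price-taking producers maximize worst-case profit under uncertain production cost. Biefel, Liers, Rolfes, Schewe and Zöttl showed that suitable subsidies turn the robust welfare optimum into an equilibrium. We ask what can be guaranteed in \emph{every} equilibrium if each producer receives an individual payment per unit of capacity, which may be negative but does not depend on the scenario. In the worst case, the best subsidies do no better than picking a winner, that is, taxing all producers but one out of the market. For fixed demand, we determine the resulting price of anarchy exactly in terms of the number $T$ of periods and one parameter of the uncertainty set. For elastic demand and $N$ producers, we determine it for every uncertainty set of the model. It equals $\min\{N,T\}$ if all costs can be maximal simultaneously, and it is infinite otherwise. In the first case, with the uncertainty set part of the input, it is NP-hard to improve the guarantee by any constant factor, even if some subsidies make the optimal capacities the unique equilibrium. For uncertainty sets given by inequalities, it is NP-hard already for two periods to find subsidies that admit any equilibrium of positive welfare.
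\end{abstract}

\maketitle

\section{Introduction}

A regulator who is dissatisfied with the investments in a market will often pay subsidies instead of prescribing quantities. The incentives change, but the decisions stay with the firms. Two things are needed for such a policy to be reliable. The outcome should be good in every equilibrium, because the regulator does not select the equilibrium, and it should be possible to compute the subsidies.

One reason to intervene is that investors face risks which they cannot trade. Biefel et al.~\cite{BLRSZ} study this situation by means of robust optimization. In their peak load pricing model, $N$ price-taking producers invest in capacity, produce in $T$ periods, and protect themselves against all variable costs in an uncertainty set $\Unc$. In the single-stage model, the price of anarchy (PoA) is $1/\tau(\Unc)$ for fixed demand and unbounded for elastic demand. Here $\tau(\Unc)\in(0,1]$ is the largest fraction of their maximal deviations that all costs can reach at once. In the two-stage model, production is chosen after the costs are observed. For this model with elastic demand they obtain a remedy \cite[Theorem~5.5]{BLRSZ}: there are producer-specific payments per unit of capacity under which the solution of the robust central planner is an equilibrium. The theorem makes no claim about other equilibria or about running time.

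This article determines how far the remedy can be strengthened. We give the regulator full information and an unlimited budget, and we allow negative subsidies. A crude use of these powers is to \emph{pick a winner} by taxing all producers but one out of the market. We find that this policy has the best possible worst-case guarantee. For fixed demand, the PoA under optimal subsidies is exactly
\begin{equation}\label{eq:Phi}
 \Phi(T,\tau):=
 \begin{cases}
  1/\tau & \text{if }\tau T\le 1,\\[1mm]
  \dfrac{T-1}{2\sqrt{\tau T}-1-\tau} & \text{if }\tau T>1,
 \end{cases}
\end{equation}
in the worst case over all instances with $T$ periods and $\tau(\Unc)=\tau$. For elastic demand, it is $\min\{N,T\}$ for each uncertainty set with $\tau(\Unc)=1$, and infinite for each other one. The case $\tau(\Unc)=1$ is notable, since there the single-stage market is efficient without any intervention. Letting production adjust to the costs thus creates a loss that no capacity subsidy removes.

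One might hope at least to find good subsidies on the instances that have them. Our main result excludes this unless $\mathrm{P}=\mathrm{NP}$. Suppose that demand is affine, that $\tau(\Unc)=1$ with $\Unc$ part of the input, and that some subsidies make the optimal capacities the unique equilibrium. It is still NP-hard to guarantee a share $(1+\eps)/\min\{N,T\}$ of the optimal welfare, for any fixed $\eps\in(0,1)$. For general polytopes given by inequalities, it is NP-hard even to support one equilibrium of positive welfare. Table~\ref{tab:overview} lists the results.

The lower bounds have a common source. The planner fears that all costs are high, whereas a producer fears that its own cost is high while its rivals are cheap. In the second scenario all rivals produce, so the producer's guaranteed margin depends on the total capacity and not on its composition. A constant payment per unit of capacity cannot restore the missing signal.

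We now turn to related work. Deterministic peak load pricing is surveyed in \cite{Crew}. Investment equilibria with risk-averse firms are analyzed in \cite{ES}, and \cite{GLP} shows that competitive equilibria under risk aversion need not be unique. Mays et al.~\cite{MMO} observe that capacity mechanisms affect technologies unequally when risk trading is incomplete. Second-best capacity payments and tax credits are computed from bilevel models in \cite{BHS} and \cite{DGFPK}. The subsidies in \cite{BLRSZ}, the work closest to ours, build on an idea from \cite{ONeill}. We are not aware of earlier worst-case bounds or hardness results for them.

Similar questions have been studied for other games. Hsu et al.~\cite{HMRRV} examine how ties can keep supporting prices from coordinating a market, and Babaioff et al.~\cite{BMN} evaluate taxes on externalities by their worst equilibrium. Subsidy design is NP-hard in price competition games \cite{CCKKPV} and in maintenance and cost-sharing games \cite{BPS}. The form of our main result, namely that the guarantee of a trivial policy cannot be beaten efficiently, follows the results of Roughgarden~\cite{Rough} and Cole et al.~\cite{CDR} on selfish routing. Finally, we use that two producers whose margins depend on the same single quantity generically cannot coexist. This is the argument behind the competitive exclusion principle in ecology \cite{Levin}.

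\begin{table}[ht]
\caption{Overview of the results (PoA under optimal subsidies)}\label{tab:overview}
\small
\begin{tabular}{|l|l|l|}
\hline
 & $\tau(\Unc)=1$ & $\tau(\Unc)=\tau<1$\\
\hline
Fixed demand & PoA $=(\sqrt T+1)/2$ & PoA $=\Phi(T,\tau)$\\
 & Theorem~\ref{thm:fixed} & Theorem~\ref{thm:fixed}\\
\hline
Elastic demand & PoA $=\min\{N,T\}$ & PoA $=\infty$\\
 & Theorem~\ref{thm:elastic} & Theorem~\ref{thm:elastic}\\
\hline
Computation & Beating $\min\{N,T\}$ in all & Positive welfare in one\\
(elastic demand) & equilibria is NP-hard & equilibrium is NP-hard\\
 & Theorem~\ref{thm:hard} & Theorem~\ref{thm:one}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:aux} collects auxiliary results. Sections~\ref{sec:fixed} and~\ref{sec:elastic} determine the price of anarchy for fixed and for elastic demand. Section~\ref{sec:comp} contains the hardness results, and Section~\ref{sec:concl} concludes.

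\section{Robust Peak Load Pricing with Subsidies}\label{sec:model}

We use the two-stage model of \cite[Sections~4.2 and~5.2]{BLRSZ}, with producers $i\in\Nc=\{1,\dots,N\}$ and periods $t\in\T=\{1,\dots,T\}$. Producer $i$ first builds a capacity $y_i\ge0$ at unit cost $\invc_i\ge0$. Then $u=(u_1,\dots,u_T)\in\Unc=\prod_{t\in\T}\Unc'$ is revealed, and the producer chooses outputs $x_{i,t}\in[0,y_i]$ at unit cost $c_i(u_t)$, where
\[
 c_i(v)=\varc_i+a_iv_i,\qquad \varc_i,a_i\ge0 .
\]
The set $\Unc'\subseteq[0,1]^N$ of \emph{scenarios} is a polytope that contains $0$ and whose projection onto each axis is $[0,1]$. We call such a set \emph{admissible}. The largest variable cost of producer $i$ is $\bar c_i=\varc_i+a_i$.

The regulator pays $\eta_i\in\R$ per unit of capacity, so the net investment cost is $\kappa_i=\invc_i-\eta_i$. Given price functions $\pi_t(\cdot)$, producer $i$ solves
\begin{equation}\label{eq:producer}
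 \max_{y_i\ge0}\ \inf_{u\in\Unc}\ \max_{0\le x_{i,t}\le y_i}\ \sum_{t\in\T}\bigl(\pi_t(u)-c_i(u_t)\bigr)x_{i,t}-\kappa_iy_i .
\end{equation}
This problem is unbounded if $\kappa_i<0$, so we always require $\eta\le\invc$.

Demand is either fixed or elastic. Fixed demand is given by numbers $d_t\ge0$ with $d_{\max}=\max_td_t>0$. Elastic demand maximizes $\int_0^dp_t(s)\,ds-\pi_t(u)d$ over $d\ge0$. The functions $p_t$ are continuous and strictly decreasing, and we assume that there is a $D>0$ with $p_t(D)\le0$ for all $t$.

A triple $(\pi(\cdot),y,x(\cdot))$ is an \emph{equilibrium} if each $y_i$ solves \eqref{eq:producer} and if, for every $u$, the outputs $x(u)$ solve the inner problems and the total production $\bar x_t(u)=\sum_ix_{i,t}(u)$ equals demand. With $s^+=\max\{s,0\}$, the optimality conditions of producer $i$ are
\begin{gather}
 x_{i,t}(u)>0\Rightarrow\pi_t(u)\ge c_i(u_t),\qquad
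 x_{i,t}(u)<y_i\Rightarrow\pi_t(u)\le c_i(u_t),\label{eq:spot}\\
 r_i:=\inf_{u\in\Unc}\sum_{t\in\T}\bigl(\pi_t(u)-c_i(u_t)\bigr)^+\le\kappa_i,
 \quad\text{with equality if }y_i>0.\label{eq:invest}
\end{gather}
We call $r_i$ the \emph{rent} of producer $i$. The set of equilibrium capacity vectors is denoted by $\Eq(\eta)$, and we also refer to its elements as equilibria.

By \eqref{eq:spot}, production is efficient for the given $y$ and $u$. Subsidies are transfers. Hence the worst-case cost of an equilibrium under fixed demand, and its worst-case welfare under elastic demand, are
\begin{align*}
 C(y)&=\max_{u\in\Unc}\ \min_{0\le x_{i,t}\le y_i,\ \bar x_t=d_t}\ \sum_{i,t}c_i(u_t)x_{i,t}+\sum_i\invc_iy_i,\\
 W(y)&=\min_{u\in\Unc}\ \max_{0\le x_{i,t}\le y_i}\ \sum_t\int_0^{\bar x_t}p_t(s)\,ds-\sum_{i,t}c_i(u_t)x_{i,t}-\sum_i\invc_iy_i .
\end{align*}
The robust central planner attains $C^*=\min_yC(y)$ and $W^*=\max_yW(y)$. Subsidies can guarantee
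\[
 C_S=\inf_\eta\sup_{y\in\Eq(\eta)}C(y),\qquad
 W_S=\sup_\eta\inf_{y\in\Eq(\eta)}W(y),
\]
where $\eta$ ranges over all vectors with $\Eq(\eta)\ne\emptyset$. The price of anarchy under optimal subsidies is the supremum of $C_S/C^*$ or of $W^*/W_S$ over a class of instances.

\subsection*{Notation}
We write $e_i$ for the unit vectors, $e$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. For $F\subseteq\Nc$ let $y(F)=\sum_{i\in F}y_i$. The total capacity is always $Y=y(\Nc)$. Producer $i$ is \emph{active} if $y_i>0$. As in \cite{BLRSZ}, we set $\tau(\Unc)=\max_{v\in\Unc'}\min_iv_i$, so that $\tau(\Unc)=1$ if and only if $e\in\Unc'$.

\section{Equilibria of the Subsidized Market}\label{sec:aux}

The later sections rest on three auxiliary results. The first concerns elastic demand. For given capacities $y$ and a scenario $v$, the efficient total production in period $t$ is unique, because $p_t$ is strictly decreasing. Let $\pi_t(y,v)$ be the value of $p_t$ at this quantity, so that
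\[
 p_t(Y)\le\pi_t(y,v)\le p_t(0).
\]
We call $\pi_t(y,v)-c_i(v)$ the \emph{margin} of producer $i$ and define
\[
 r_i(y)=\sum_{t\in\T}\min_{v\in\Unc'}\bigl(\pi_t(y,v)-c_i(v)\bigr)^+ .
\]
By Berge's maximum theorem, the functions $\pi_t$, $r_i$ and $W$ are continuous.

\begin{lemma}\label{lem:basic}
For elastic demand, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item We have $y\in\Eq(\eta)$ if and only if $r_i(y)\le\kappa_i$ for all $i$, with equality for all active $i$.
\item For every $\eta\le\invc$ there is an equilibrium in $[0,D]^N$.
\item Let $\eta^k\to\eta$ with $\eta^k\le\invc$. If $W\le w$ on every $\Eq(\eta^k)$, then $W(y)\le w$ for some $y\in\Eq(\eta)$.
\item Let $\bar Y>0$. If $W(y)\le0$ whenever $Y=\bar Y$, then $W(y)\le0$ whenever $Y\ge\bar Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The prices $\pi_t(y,u_t)$ and an efficient production satisfy \eqref{eq:spot} and clear the market. Since $\Unc$ is a product, they yield the rents $r_i(y)$. This proves sufficiency. Conversely, an equilibrium price equals $\pi_t(y,u_t)$ unless $\bar x_t(u)=0$. In that case $p_t(0)\le\pi_t(u)$, and $\pi_t(u)\le c_i(u_t)$ for all active $i$. Lowering the price to $p_t(0)$ leaves the rents of active producers unchanged and increases no other rent. Thus \eqref{eq:invest} is preserved.

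(b) By Brouwer's theorem, the map sending $y$ to the projection of $y+r(y)-\kappa$ onto $[0,D]^N$ has a fixed point. The condition in (a) holds there for all $i$ with $y_i<D$. If $y_i=D$, then $r_i(y)\ge\kappa_i\ge0$. A positive margin would force $i$ to produce $D$ and the price to be nonpositive, which is contradictory. Hence $r_i(y)=0=\kappa_i$.

(c) Choose $y^k\in\Eq(\eta^k)\cap[0,D]^N$. By (a) and continuity, every accumulation point has the required properties.

(d) The function $W$ is a minimum of concave functions, and $W(0)=0$.
\end{proof}

Part (a) shows that any $y$ is an equilibrium for $\kappa=r(y)$. For the planner's solution, this is the content of \cite[Theorem~5.5]{BLRSZ}. The next lemma describes the policy of picking a winner. For elastic demand, let $W_i=\max_{s\ge0}W(se_i)\ge0$.

\begin{lemma}\label{lem:winner}
Fix $i\in\Nc$. Let $\eta_i=0$ and $\kappa_j>\invc_i+T\bar c_i$ for all $j\ne i$. Then $\Eq(\eta)\neq\emptyset$. Every $y\in\Eq(\eta)$ satisfies $W(y)=W_i$ for elastic demand, and $C(y)=\invc_id_{\max}+\bar c_i\sum_td_t$ for fixed demand.
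\end{lemma}

\begin{proof}
Any prices satisfy $r_j\le r_i+T\bar c_i$. So $r_i\le\kappa_i$ implies $r_j<\kappa_j$ for $j\ne i$, and every equilibrium has the form $se_i$.

For elastic demand, equilibria exist by Lemma~\ref{lem:basic}(b). From \eqref{eq:spot} we get $r_i(se_i)=\sum_t(p_t(s)-\bar c_i)^+$. Thus $r_i(se_i)-\invc_i$ is the derivative of the concave function $s\mapsto W(se_i)$, and the equilibrium condition says that $s$ maximizes this function.

For fixed demand, take $s=d_{\max}$ and the prices $\pi_t(u)=c_i(u_t)$, raised by $\invc_i$ in one period of peak demand. This is an equilibrium. Every equilibrium has $s\ge d_{\max}$. If $s>d_{\max}$, then \eqref{eq:spot} gives $r_i=0$ and hence $\invc_i=0$. In both cases the cost is as stated.
\end{proof}

The third result is the classical description of the deterministic optimum by screening curves.

\begin{lemma}\label{lem:screen}
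Consider deterministic variable costs $\gamma_i\ge0$ and fixed demands $d_t$, and let $h(s)=|\{t:d_t>s\}|$. The minimal total cost is
$\int_0^{d_{\max}}\min_i\bigl(\invc_i+\gamma_ih(s)\bigr)\,ds$.
It is attained with at most $T$ active producers.
\end{lemma}

\begin{proof}
Stack any feasible capacities in order of increasing $\gamma_i$. It is optimal to serve each demand from the bottom of the stack, so the unit at height $s$ runs in $h(s)$ periods. This gives the lower bound. To attain it, assign each of the at most $T$ intervals on which $h$ is constant to a minimizing producer.
\end{proof}

\section{Subsidies with Fixed Demand}\label{sec:fixed}

We start with fixed demand, where the limits of subsidies are easiest to see. Recall the function $\Phi$ from \eqref{eq:Phi}.

\begin{theorem}\label{thm:fixed}
For fixed demand, the inequality
\[
 C_S\le\Phi(T,\tau(\Unc))\,C^*
\]
holds, and picking a winner achieves this bound. For every $T\geq1$ and $\tau\in(0,1]$ there is an instance with $\tau(\Unc)=\tau$ and $C_S=\Phi(T,\tau)\,C^*>0$.
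\end{theorem}

\begin{proof}
Write $\tau=\tau(\Unc)$ and $m=\sum_td_t/d_{\max}$. On $[0,d_{\max})$, the function $h$ takes values in $[1,T]$ and has mean $m$. By Lemma~\ref{lem:winner}, picking the best winner guarantees the cost
\[
 \hat C=d_{\max}\min_i(\invc_i+\bar c_im).
\]
Some scenario satisfies $v\ge\tau e$, and hence $c_i(v)\ge\tau\bar c_i$ for all $i$. With $g(h)=\min\{1,\tau h/m\}$, we have $\invc_i+\tau\bar c_ih\ge g(h)(\invc_i+\bar c_im)$. Lemma~\ref{lem:screen} therefore gives $C^*\ge\bar g\,\hat C$, where $\bar g$ is the mean of $g(h(s))$.

If $m\ge\tau T$, then $\bar g=\tau$. This is at least $1/\Phi(T,\tau)$ because $(\sqrt{\tau T}-1)^2\ge0$. Otherwise $\tau T>m\ge1$. The concave function $g$ lies above its chord on $[1,T]$, so
\[
 \bar g\ge\frac{T-m}{T-1}\cdot\frac{\tau}{m}+\frac{m-1}{T-1}
 =\frac{\tau T/m+m-1-\tau}{T-1}\ge\frac1{\Phi(T,\tau)} .
\]

We now construct a sharp instance. Let $n=\lceil1/\tau\rceil$, $N=n+1$, and
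\[
 \Unc'=\{v\in[0,1]^N: v_1+\dots+v_n\le\tau n\}.
\]
This set is admissible and has $\tau(\Unc)=\tau$. Put $m=\max\{1,\sqrt{\tau T}\}$ and $q=(m-1)/(T-1)$, with $q=0$ if $T=1$. The demands are $d_1=1$ and $d_t=q$ for $t\ge2$, so they sum to $m$. The producers $j\le n$ have $\invc_j=0$ and $c_j(v)=v_j$. Producer $N$ has $\invc_N=m$ and no variable cost. Then $C(e_i)=m$ for every $i$. The planner can choose $y_N=q$ and $y_j=(1-q)/n$ for $j\le n$, which shows that
\[
 C^*\le mq+\tau(1-q)=m/\Phi(T,\tau).
\]

Given any subsidies, let $i$ minimize $\kappa_i+\bar c_i$. Consider $y=e_i$ with the prices $\pi_1(u)=\kappa_i+\bar c_i$ and $\pi_t(u)=c_i(u_t)$ for $t\ge2$. Condition \eqref{eq:spot} holds. The periods $t\ge2$ contribute to no rent, since their prices vanish at $u_t=0$. Hence $r_j=(\kappa_i+\bar c_i-\bar c_j)^+\le\kappa_j$ for all $j$, with equality for $j=i$. Thus $e_i\in\Eq(\eta)$, and $C_S\ge m\geq\Phi(T,\tau)\,C^*$.
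\end{proof}

\begin{remark}
For $\tau T>1$, the value $\Phi(T,\tau)$ lies between $\frac12\sqrt{T/\tau}$ and $\sqrt{T/\tau}$. It then exceeds the price of anarchy $1/\tau$ of the single-stage market without subsidies \cite[Theorem~4.2]{BLRSZ}.
\end{remark}

\section{Subsidies with Elastic Demand}\label{sec:elastic}

For elastic demand we use a family of markets in which each period needs its own technology, at its own scale. The same family serves for the main result in Section~\ref{sec:comp}.

\subsection{Ladder Markets}

Let $\ell:\Nc\to\T$ be surjective. We call $\ell(i)$ the \emph{level} of producer $i$. Fix an integer $K\ge T+2$, weights $w_t\in[1/K,1]$, and numbers $\delta\in(0,\frac14]$ and $H\ge0$. Set
\[
 \bar Y=K^{T+1},\qquad \beta=\frac{\delta}{2\bar Y},\qquad b_t=\frac{2\beta w_t}{K^{2t}} .
\]
A \emph{ladder market} is an instance with $e\in\Unc'$ and
\[
 p_t(s)=H+t-b_ts,\qquad \bar c_i=H+\ell(i)-\tfrac12,\qquad
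 \invc_i=\sum_{t\ge\ell(i)}\bigl(p_t(K^t)-\bar c_i\bigr).
\]
The set $\Unc'$ and the factors $a_i\in[0,\bar c_i]$ are specified later. Since $b_t\bar Y\le\delta$, we have
\begin{equation}\label{eq:band}
 H+t-\delta\le\pi_t(y,v)\le H+t\qquad\text{if }Y\le\bar Y .
\end{equation}
In this range, the producers of level at most $t$ run at full capacity in period $t$ in every scenario. All others have a negative margin in the scenario $e$. They are idle there, and period $t$ does not contribute to their rents.

\begin{lemma}\label{lem:ladder}
Let $z_t=\sum_{i:\ell(i)\le t}y_i$ and $\psi(\zeta)=2\zeta-\zeta^2$. In a ladder market,
\[
 W(y)=\beta\sum_{t\in\T}w_t\,\psi(z_t/K^t)\quad\text{if }Y\le\bar Y,
 \qquad W(y)\le0\quad\text{if }Y\ge\bar Y .
\]
In particular, $W^*=\beta\sum_tw_t$, and $y$ is optimal if $z_t=K^t$ for all $t$. Moreover,
\begin{equation}\label{eq:onescale}
 \sum_{t\in\T}\psi(s/K^t)^+\le1+\frac4{K-1}\qquad\text{for all }s\ge0 .
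\end{equation}
\end{lemma}

\begin{proof}
The worst scenario for welfare is $e$. For $Y\le\bar Y$, its total production in period $t$ is $z_t$. The investment costs sum to $\sum_t\sum_{i:\ell(i)\le t}(p_t(K^t)-\bar c_i)y_i$, so
\[
 W(y)=\sum_t\Bigl(\int_0^{z_t}p_t(s)\,ds-p_t(K^t)z_t\Bigr)=\sum_tb_t\bigl(K^tz_t-\tfrac12z_t^2\bigr).
\]
This is the stated formula. We have $\psi\le\psi(1)=1$ and $w_T\psi(K)\le2-K$. For $Y=\bar Y$ this gives $W(y)\le\beta(T+1-K)<0$, and Lemma~\ref{lem:basic}(d) applies.

In \eqref{eq:onescale}, only the terms with $s/K^t<2$ can be nonzero. The first of them is at most $1$. Since $\psi(\zeta)\le2\zeta$, the $j$-th term after it is at most $4K^{-j}$.
\end{proof}

\subsection{The Price of Anarchy}

It turns out that the uncertainty set matters only through the question whether it contains $e$.

\begin{theorem}\label{thm:elastic}
Fix $N$, $T$ and an admissible set $\Unc'\subseteq[0,1]^N$, and let demand be elastic.
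\begin{enumerate}[label=(\alph*)]
\item If $e\in\Unc'$, then every instance satisfies
\[
 W_S\ge\max_iW_i\ge\frac{W^*}{\min\{N,T\}} .
\]
\item If $e\in\Unc'$, then for every $\eps>0$ there is an instance with affine demand, $W^*>0$, and $W_S\le(1+\eps)W^*/\min\{N,T\}$.
\item If $e\notin\Unc'$, then there is an instance with affine demand and $W_S=0<W^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first inequality is Lemma~\ref{lem:winner}. Since $e\in\Unc'$, the planner solves the deterministic problem with the costs $\bar c_i$. Applying Lemma~\ref{lem:screen} to the optimal total productions, we obtain an optimal $y$ with at most $\min\{N,T\}$ active producers. The functions $d\mapsto\int_0^dp_t(s)\,ds$ are concave and vanish at zero, so they are subadditive. Hence $W^*\le\sum_iW(y_ie_i)\le\min\{N,T\}\max_iW_i$.

(b) Periods with $p_t(s)=-s$ affect neither rents nor welfare, so we may assume $T\le N$. Take a ladder market with $\ell(i)=\min\{i,T\}$, $w_t=1$ and $\delta=\frac14$. Choose $L>T/b_T$, so that $T/L<b_t<1$ for all $t$. Set $a_i=L^{\ell(i)}$ and $H=L^T$.

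We first show that the rents do not react to shifts of capacity among large producers. Let $y$ and $y'$ have the same total capacity $Y\le\bar Y$, and suppose that for each $j$ either $y_j=y_j'$ or $\min\{y_j,y'_j\}\ge1$. We claim that $r(y)=r(y')$.

Fix $i$ and $t\ge\ell(i)$. By convexity, $\hat v=(1-TL^{-t-1})e$ lies in $\Unc'$. Every producer $j$ of level above $t$ has $c_j(\hat v)\le\bar c_j-T<H$. By \eqref{eq:band}, all capacity is used in this scenario, so $\pi_t(y,\hat v)=p_t(Y)$. On the other hand, $c_i(\hat v)\ge\bar c_i-T/L>\bar c_i-b_t$. Now let $v$ minimize the margin of $i$ in period $t$ under $y$. Then
\[
 \pi_t(y,v)\le p_t(Y)-c_i(\hat v)+c_i(v)<p_t(Y)+b_t=p_t(Y-1).
\]
Thus less than one unit of capacity is idle in the scenario $v$. Replace $y$ by $y'$ and keep the idle capacity of each producer. The total production is unchanged, and every producer whose capacity changes has positive output before and after. So \eqref{eq:spot} still holds at the same price, and $\pi_t(y',v)=\pi_t(y,v)$. Summing over $t\ge\ell(i)$ gives $r_i(y')\le r_i(y)$, and the claim follows by symmetry.

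Now take any subsidies $\eta$ and any $y\in\Eq(\eta)$. If $Y>\bar Y$, then $W(y)\le0$. Otherwise, if some capacities exceed $1$, reduce all but one of them to $1$ and give the excess to the remaining one. The resulting vector $y'$ has the same rents and the same active producers as $y$, so $y'\in\Eq(\eta)$. It has the form $y'=se_i+y''$ with $s\geq0$ and $0\le y''\le e$. Since $\psi'\le2$ on $[0,\infty)$, Lemma~\ref{lem:ladder} yields
\[
 W(y')\le\beta\sum_t\Bigl(\psi(s/K^t)^++\frac{2N}{K^t}\Bigr)\le\beta\Bigl(1+\frac{2N+4}{K-1}\Bigr).
\]
As $W^*=\beta T$, it suffices to choose $K$ large.

(c) As in (b), we may assume $T=1$. Let $p_1(s)=3-s$, $c_i(v)=v_i$ and $\invc_i=2$. For $Y\le2$, all capacity is used in every scenario, so
\[
 r_i(y)=2-Y,\qquad W(y)=Y-\max_{v\in\Unc'}v^\top y-\tfrac12Y^2 .
\]
Since $e\notin\Unc'$, we have $\max_vv^\top e<N$. Hence $W(se)>0$ for small $s>0$. By Lemma~\ref{lem:basic}(d), $W(y)\le0$ for $Y\ge2$. If the $\kappa_i$ are pairwise distinct, an equilibrium with $Y\le2$ has at most one active producer, and its welfare is $-Y^2/2$. Such subsidies are dense, so Lemma~\ref{lem:basic}(c) gives $W_S\le0$. Lemma~\ref{lem:winner} gives $W_S\ge0$.
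\end{proof}

\begin{remark}
A favorable choice among the equilibria helps little. In the instance of (c), almost all subsidies have no equilibrium of positive welfare. Consider next the instance of (b) with $\Unc'=[0,1]^N$. For $Y\le\bar Y$, the scenario $e_i$ shows that $r_i(y)=\sum_{t\ge\ell(i)}(p_t(Y)-\bar c_i)$. Two producers can therefore be active together in this range only if $\eta$ lies on one of finitely many hyperplanes. For all other $\eta$, \emph{every} equilibrium has welfare at most $\max_iW_i$. An arbitrarily small error in the subsidies of \cite{BLRSZ} can thus remove all good equilibria.
\end{remark}

\section{Consequences for Computing Subsidies}\label{sec:comp}

The preceding bounds concern instances on which no subsidies work well. We now consider instances on which good subsidies exist. In this section, demand is elastic and affine, and all data and subsidies are rational numbers encoded in binary.

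\subsection{Guarantees for All Equilibria}

We reduce from satisfiability, which is NP-complete \cite{Karp}. Fix a rational $\eps\in(0,1)$ and consider a formula in conjunctive normal form with $n\ge1$ variables and $f$ nonempty clauses. We build a ladder market with $M=\lceil3n/\eps\rceil$ and
\[
 T=M+n,\quad N=M+2n,\quad K=\Bigl\lceil\frac{3(T+5)}{\eps}\Bigr\rceil,\quad
 \delta=\frac1{40\,T(f+2)},\quad H=0 .
\]
Each level $t\le M$ consists of the single producer $t$ and has weight $w_t=1$. Level $M+k$ has weight $1/K$ and consists of two producers, which we identify with the two literals of the $k$-th variable. A clause is thus a set of producers. Let $\Nc_t$ be the set of producers of level $t$, with $\Nc_{T+1}=\emptyset$, and define
\[
 \F_t=\begin{cases}
  \{\Nc_{t+1}\}\cup\{F:F\text{ is a clause}\} & \text{if }t\le M,\\
  \{\Nc_{t+1}\} & \text{if }t>M.
 \end{cases}
\]
Every set in $\F_t$ contains only producers of level above $t$.

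We put $\varc_i=0$ and $a_i=\bar c_i$, and we identify each scenario with its cost vector. For a producer $i$ of level $t$ and a set $F\in\F_t$, define the cost vector $\gamma^{i,F}$ by
\[
 \gamma^{i,F}_j=\begin{cases}
  \bar c_i & \text{if }j=i,\\
  t+\frac14 & \text{if }j\in F,\\
  t-\delta & \text{if }j\notin F\text{ and }\ell(j)>t,\\
  0 & \text{otherwise.}
 \end{cases}
\]
These vectors lie between $0$ and $\bar c$. The set of scenarios is the convex hull of $0$, $\bar c$ and all $\gamma^{i,F}$. It is admissible with $e\in\Unc'$, and the whole instance can be computed in polynomial time.

The scenario $\gamma^{i,F}$ exposes producer $i$ to all rivals outside $F$. The next lemma shows that no convex combination is worse for $i$ than the worst of these scenarios. We use the strictly decreasing affine functions $R_t$ and the functions $\phi_t$ given by
\[
 R_t(s)=\sum_{t'\ge t}\bigl(p_{t'}(s)-t+\tfrac12\bigr),\qquad
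 \phi_t(y)=\min_{F\in\F_t}y(F).
\]

\begin{lemma}\label{lem:rent}
If $Y\le\bar Y$ and $\ell(i)=t$, then $r_i(y)=R_t(Y)+b_t\,\phi_t(y)$.
\end{lemma}

\begin{proof}
The periods $t'<t$ contribute nothing. In a period $t'>t$, the margin of $i$ is at least $p_{t'}(Y)-\bar c_i>0$. Any $\gamma^{i,F}$ attains this value, because all its entries are below $t'-\delta$.

It remains to show that the smallest margin in period $t$ is
\[
 \mu:=p_t(Y)+b_t\phi_t(y)-\bar c_i\in(0,\,t-\bar c_i].
\]
In the scenario $\gamma^{i,F}$, it is efficient to leave $F$ idle and to use all other capacity, since the resulting price lies in $[t-\delta,t]$. The margin is then $p_t(Y-y(F))-\bar c_i$. So $\mu$ is attained.

Now let $\gamma$ be any convex combination of the generating vectors. Call $\bar c$ and the vectors $\gamma^{i,F}$ with $F\in\F_t$ \emph{critical}, and let $\lambda$ be their total weight. Every other generating vector has $i$-th entry at most $t-\frac34=\bar c_i-\frac14$. If $\lambda\le1-4\delta$, then $\gamma_i\le\bar c_i-\delta$. By \eqref{eq:band}, the margin is then at least $t-\bar c_i\ge\mu$.

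Suppose that $\lambda>1-4\delta$. Some critical vector has weight at least $\lambda/(f+2)$, and there is a set $F\in\F_t$ on which this vector is at least $t+\frac14$. All critical vectors are at least $t-\delta$ on $F$. Since $\frac1{4(f+2)}=10T\delta$, every $j\in F$ satisfies
\[
 \gamma_j\ge\lambda\,(t-\delta+10T\delta)>(1-4\delta)(1+9\delta)\,t>t .
\]
Hence $F$ is idle, and the margin is at least $p_t(Y-y(F))-\bar c_i\ge\mu$.
\end{proof}

The first $M$ producers carry almost all of the welfare. By the lemma, they receive a signal about the composition of the capacity only if every clause contains an active literal. This leads to our main result.

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$. Consider instances with affine demand, $N,T\ge2$ and $W^*>0$ in which $\Unc'$ contains $e$ and is given as the convex hull of a list of scenarios. It is NP-hard to distinguish between the following cases.
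\begin{enumerate}[label=(\roman*)]
\item There are subsidies $\eta$ with $\Eq(\eta)=\{y^*\}$ and $W(y^*)=W^*$.
\item For all subsidies $\eta$, some $y\in\Eq(\eta)$ has $W(y)<(1+\eps)\,W^*/\min\{N,T\}$.
\end{enumerate}
Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance of type (i), subsidies under which all equilibria have welfare at least $(1+\eps)\,W^*/\min\{N,T\}$.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is rational and use the instance above, in which $\min\{N,T\}=T$.

\emph{Step 1: A satisfying assignment yields (i).}
Let $S$ consist of the producers $1,\dots,M$ and the true literals. It contains one producer of each level, and we index its members by their levels. Put $y^*_1=K$ and $y^*_t=K^t-K^{t-1}$ for $t\ge2$, and give the false literals no capacity. Then $y^*$ is optimal by Lemma~\ref{lem:ladder}, and $y_t^*$ is strictly increasing in $t$. For $t<T$, every set in $\F_t$ contains a member of $S$ of level above $t$. Hence $\phi_t(y^*)=y^*_{t+1}$.

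Set $\kappa_i=r_i(y^*)$ for $i\in S$ and $\kappa_i=T^2+1$ otherwise. No rent $r_i(y)$ exceeds $T^2$. So $y^*$ is an equilibrium, and the false literals are inactive in every equilibrium.

Let $y$ be any equilibrium. Suppose that $Y>K^T$, and let $i$ be the active producer of highest level $t$. In the scenario $e$, a price above $\bar c_i$ forces all capacity to be used. Therefore
\[
 r_i(y)\le\sum_{t'\in\T}\bigl(p_{t'}(Y)-\bar c_i\bigr)^+<R_t(K^T)\le\kappa_i,
\]
although $i$ is active. Thus $Y\le K^T$, and Lemma~\ref{lem:rent} applies. Since $\phi_T=0$, the condition at level $T$ gives $R_T(Y)\le R_T(K^T)$. We conclude that $Y=K^T$. The remaining conditions now read
\begin{equation}\label{eq:chain}
 \phi_t(y)\le y^*_{t+1},\quad\text{with equality if }y_t>0,\qquad t<T.
\end{equation}
As $\phi_t(y)\le y_{t+1}$, we see that $y_t>0$ implies $y_{t+1}\ge y^*_{t+1}>0$.

We show $y_t=y_t^*$ for $t=T,\dots,2$ by induction. Assume that this holds at all levels above $t$, so that $y_1+\dots+y_t=K^t$. If $y_t<y_t^*$, then some lower level is active. Applying the last implication repeatedly gives $y_t\ge y_t^*$, a contradiction. If $y_t>y^*_t$, then all members of $S$ of level at least $t$ have capacity above $y_t^*$. Every set in $\F_{t-1}$ contains such a member, so $\phi_{t-1}(y)>y_t^*$, contradicting \eqref{eq:chain}. Finally, $Y=K^T$ gives $y_1=y_1^*$. Hence $\Eq(\eta)=\{y^*\}$.

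\emph{Step 2: Good subsidies yield a satisfying assignment.}
Given $\eta$, let $A(\eta)$ be the assignment that makes true, for each variable, the literal with the smaller net cost $\kappa_i$. Ties are broken in favor of the positive literal. Suppose that $A(\eta)$ violates a clause $F$. We claim that some $y\in\Eq(\eta)$ satisfies
\begin{equation}\label{eq:sound}
 W(y)\le(1+\eps/3)\,\beta .
\end{equation}

Define $\sigma_i\in\R$ by $R_{\ell(i)}(\sigma_i)=\kappa_i$, and call $\eta$ \emph{generic} if the $\sigma_i$ are pairwise distinct. This excludes only finitely many hyperplanes, so $\eta$ is a limit of generic vectors $\eta^k\le\eta$ with $A(\eta^k)=A(\eta)$. By Lemma~\ref{lem:basic}(c), it suffices to prove \eqref{eq:sound} for generic $\eta$ and all $y\in\Eq(\eta)$. By Lemma~\ref{lem:ladder}, we may assume $Y\le\bar Y$.

The two literals of a variable have the same rent and different net costs. So the false one is inactive. It follows that $y(F)=0$, and thus $\phi_t(y)=0$ for all $t\le M$. By Lemma~\ref{lem:rent}, every active producer $t\le M$ has $\sigma_t=Y$. Hence at most one of these producers is active, and $z_1,\dots,z_M$ take at most one nonzero value. Lemma~\ref{lem:ladder} now gives
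\[
 W(y)\le\beta\Bigl(1+\frac4{K-1}+\frac nK\Bigr)\le\beta\Bigl(1+\frac{n+5}K\Bigr)\le(1+\eps/3)\,\beta .
\]

\emph{Step 3: Conclusion.}
We have $W^*\ge\beta M$ and $T\le(1+\eps/3)M$. So \eqref{eq:sound} implies
\[
 W(y)\le(1+\eps/3)^2\,W^*/T<(1+\eps)\,W^*/T .
\]
Satisfiable formulas therefore lead to case (i), and unsatisfiable ones to case (ii). An algorithm as in the last statement would decide satisfiability: run it for its polynomial time bound, and test whether it returns subsidies $\eta$ for which $A(\eta)$ satisfies the formula.
\end{proof}

\begin{remark}
For affine demand, each $W_i$ is the maximum of a concave, piecewise quadratic function of one variable with at most $T+1$ pieces. The best winner can thus be picked in polynomial time. By Theorems~\ref{thm:elastic}(a) and~\ref{thm:hard}, the approximation threshold for $e\in\Unc'$ is therefore $\min\{N,T\}$, including the leading constant. The reduction uses numbers of polynomial length but exponential range, so it does not show strong NP-hardness.
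\end{remark}

\subsection{Supporting One Equilibrium}

Finally, we return to the requirement of \cite{BLRSZ} that just one equilibrium be good. Suitable subsidies always exist. For affine demand and a polytope given by inequalities, the optimal welfare can also be found by convex quadratic programming, since it equals that of the single-stage planner \cite[Theorem~5.2]{BLRSZ}. Nevertheless, no positive share of it can be supported efficiently.

\begin{theorem}\label{thm:one}
Consider instances with $T=2$, affine demand and $W^*>0$ in which $\Unc'$ is given by linear inequalities. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every such instance, subsidies $\eta$ such that $W(y)>0$ for some $y\in\Eq(\eta)$.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $[n]$ with $n\ge3$. We show that any such subsidies reveal its independence number $\alpha(G)$, which is NP-hard to compute \cite{Karp}. Let $N=n+1$ and $\delta=N^{-2}$. We define $p_1(s)=21-s$, $p_2(s)=13-s$, and
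\begin{gather*}
 \Unc'=\bigl\{v\in[0,1]^N: e^\top v\le\tfrac34N,\ \ v_j+v_k\ge v_N\text{ for all edges }jk\bigr\},\\
 c_j(v)=8+12v_j,\quad\invc_j=4-\delta\quad(j\le n),\qquad
 c_N(v)=12v_N,\quad\invc_N=13-\delta .
\end{gather*}
For an independent set $I$, let $v^I$ have the entry $1$ at $N$, the entries $\frac13$ on $I$, and the entries $\frac23$ elsewhere. The set $\Unc'$ contains $0$, the vectors $e_1,\dots,e_n$, and all $v^I$. In particular, it is admissible.

We first locate the capacities of positive welfare. Let $Y\le\frac12$. In period~1, all capacity is used in every scenario. In period~2, the price lies in $[12.5,13]$ and producer $N$ runs at full capacity. The worst scenario for welfare in period~2 is $v^\emptyset$, where $N$ has its largest cost and all others are idle. Adding up gives
\[
 W(y)=(9+\delta)Y-12\max_{v\in\Unc'}v^\top y-\tfrac12(Y^2+y_N^2).
\]
For $y=se$ we have $12\max_vv^\top y\le9Y$, so $W(se)>0$ for small $s>0$. For all $i,k\in\Nc$, the vector $\frac34e+\frac14(e_i-e_k)$ lies in $\Unc'$, and hence
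\[
 W(y)\le\delta Y-3(y_i-y_k)-\tfrac12Y^2 .
\]
With $i=k$, this is negative at $Y=\frac12$. By Lemma~\ref{lem:basic}(d), every $y$ with $W(y)>0$ therefore satisfies $0<Y<\frac12$ and $|y_i-y_k|<\delta Y/3$ for all $i,k$. Consequently,
\begin{equation}\label{eq:uniform}
 \Bigl|\frac{Ny_i}{Y}-1\Bigr|<\frac1{3N}\qquad\text{for all }i\in\Nc .
\end{equation}

Next, we compute the rents at such a $y$. A producer $j\le n$ earns a rent only in period~1, so $r_j(y)=1-Y$. Producer $N$ earns $9-Y$ in period~1. For period~2, let $\alpha_y$ be the maximum of $y(I)$ over all independent sets $I$. If $v_N\le\frac56$, then the margin of $N$ exceeds $1$. Suppose that $v_N>\frac56$. A producer $j\le n$ with positive output has $v_j\le\frac5{12}$, so these producers form an independent set. The margin of $N$ is then at least $1-y_N-\alpha_y>0$, and this value is attained at $v^I$ for a maximizing $I$. Thus $r_N(y)=10-Y-y_N-\alpha_y$.

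Now let $y\in\Eq(\eta)$ with $W(y)>0$. By \eqref{eq:uniform}, all producers are active. So $\kappa=r(y)$, and
\[
 N\,\frac{9+\kappa_1-\kappa_N}{1-\kappa_1}=\frac NY\,(y_N+\alpha_y).
\]
By \eqref{eq:uniform}, the right-hand side differs from $1+\alpha(G)$ by less than $\frac13$. Rounding the left-hand side thus recovers $\alpha(G)$ from $\eta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We studied what subsidies per unit of capacity can guarantee in two-stage robust markets with uncertain cost. For fixed as well as for elastic demand, we determined the price of anarchy under optimal subsidies, and picking a single winner attains it. For affine demand and $\tau(\Unc)=1$, this guarantee cannot be improved by a constant factor in polynomial time unless $\mathrm P=\mathrm{NP}$, even when perfect subsidies exist. For general polytopes given by inequalities, already one equilibrium of positive welfare is NP-hard to support.

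These results concern exact equilibria and payments that are linear in capacity and independent of the scenario. They do not cover quotas, nonlinear payments, or payments indexed to the realized costs. A regulator who wants a better guarantee on all instances has to look beyond linear capacity subsidies.

\end{document}
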